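# Quasi-Polynomial Sample Bounds for Generically Identifiable Sparse Latent Class Models with Probit or Logit Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic identifiability is the usual justification for fitting sparse latent class models (SLCMs), but it does not say how many subjects are needed. The determinant argument behind it gives bounds that are doubly exponential in the number of attributes $K$, and we show that this loss is real for the matrices involved. We prove that it does not carry over to the model. Assume a probit or logit link and the conditions of Chen, Culpepper and Liang (2020), which allow as few as $2K+1$ items and require no single-attribute item. Suppose the linear predictors are bounded by $R$ and the class proportions are at least $\pi_{\min}$. Outside a set of measure $\delta$ in $3K$ main effects, with all other coefficients arbitrary, the response distribution determines the class proportions and response probabilities, up to relabeling of the classes, with Lipschitz constant $\exp\{\mathrm{poly}(K,R,\log\pi_{\min}^{-1},\log\delta^{-1})\}$. This yields sample sizes of the same form for estimation and for selecting $K$. We also obtain a finite-sample guarantee, on average over the prior, for spike-and-slab posteriors. In a main-effect probit model, $\exp(cK^2)$ subjects can be necessary.

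*Key words:* sparse latent class models, generic identifiability, sample complexity, smoothed analysis.

## 1. Introduction

Cognitive diagnostic models explain $J$ binary responses through $K$ binary attributes. In the sparse latent class model (SLCM), each item follows a generalized linear model in the attributes and their interactions, and a binary matrix $\boldsymbol\Delta$ records which coefficients are active. Chen et al. (2020) proved that the SLCM is generically identifiable under two mild conditions on $\boldsymbol\Delta$. Closely related conditions appear in Gu and Xu (2021) and Zhang et al. (2026).

Such results are valued because a null set of exceptions is thought to be harmless in data analysis (Allman et al. 2009). With finitely many subjects, however, what matters is the set of parameters that are *nearly* non-identifiable. A measure-zero theorem does not bound that set. It leaves open that, throughout a large region, estimation needs a sample size exponential in the number $2^K$ of classes. Unrestricted latent class models can require samples that large (Gordon et al. 2024).

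In this paper, we rule out this possibility for probit and logit SLCMs, with no condition on $\boldsymbol\Delta$ beyond those of Chen et al. (2020). Outside a set of coefficients of measure $\delta$, the map from the response distribution to the class-level parameters is Lipschitz. The constant is quasi-polynomial in $2^K$ whenever the linear predictors, $\log\pi_{\min}^{-1}$ and $\log\delta^{-1}$ are polynomially bounded in $K$. The bound holds against every competing latent class model with at most $2^K$ classes.

Two difficulties arise. First, only $3K$ coefficients are generic, while the relevant matrices have order $2^K$ and transcendental entries. Second, those matrices can be extremely ill-conditioned on a whole box of coefficients, so a robust form of Kruskal's (1977) theorem does not give the result. We show instead that *every* set of classes has *almost* full numerical rank. We then prove a uniqueness theorem that tolerates the missing rank.

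Section 2 describes the model. Section 3 states and proves the main theorem. Section 4 treats estimation, and Section 5 discusses limitations. Three lemmas are proved in the Appendix.

## 2. Model and Conditions

### 2.1. Model Setup

Put $n=2^K$. A subject has profile $\boldsymbol\alpha\in\{0,1\}^K$ with probability $\pi_{\boldsymbol\alpha}\ge\pi_{\min}>0$. Given $\boldsymbol\alpha$, the responses $Y_1,\dots,Y_J$ are independent, with
$$
\theta_{j,\boldsymbol\alpha}=\mathbb P(Y_j=1\mid\boldsymbol\alpha)=\Psi(\boldsymbol a_{\boldsymbol\alpha}^{\rm T}\boldsymbol\beta_j).
$$
Here $\boldsymbol a_{\boldsymbol\alpha}$ lists the $n$ products of subsets of $\alpha_1,\dots,\alpha_K$, and $\Psi$ is the standard normal or logistic distribution function. A coefficient can be nonzero only if its entry in $\boldsymbol\Delta$ is 1. The main effect of attribute $k$ on item $j$ is $\beta_{j,k}$, with indicator $\delta_{j,k}$.

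Write $\vartheta=(\boldsymbol\pi,\boldsymbol\theta)$, and let $\mathbb P_\vartheta$ be the law of the responses. A *competitor* $\tilde\vartheta$ is any latent class model with at most $n$ classes and response probabilities in $[0,1]$. If it has fewer than $n$ classes, we add classes of proportion zero. Define
$$
\operatorname{dist}(\vartheta,\tilde\vartheta)=\min_\phi\max_{j,\boldsymbol\alpha}\max\big\{|\pi_{\boldsymbol\alpha}-\tilde\pi_{\phi(\boldsymbol\alpha)}|,\ |\theta_{j,\boldsymbol\alpha}-\tilde\theta_{j,\phi(\boldsymbol\alpha)}|\big\},
$$
where $\phi$ ranges over bijections between the classes. For response distributions, define
$$
\|\mathbb P-\tilde{\mathbb P}\|_*=\max_{U\subseteq\{1,\dots,J\}}\big|\mathbb P(Y_j=0\ \forall j\in U)-\tilde{\mathbb P}(Y_j=0\ \forall j\in U)\big|.
$$
This is at most the total variation distance.

### 2.2. Identifiability Conditions

After reordering the items, the conditions of Chen et al. (2020) read as follows.

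**(G1)** $\delta_{k,k}=\delta_{K+k,k}=1$ for $k=1,\dots,K$.

**(G2)** For each $k$ there is an item $j_k>2K$ with $\delta_{j_k,k}=1$.

The items $j_k$ need not be distinct. We call $\beta_{k,k}$, $\beta_{K+k,k}$ and $\beta_{j_k,k}$ the *key effects*, and collect them in $\boldsymbol b\in\mathbb R^{3K}$. The items that carry them form a set $\mathcal I$ of size $d\le3K$. With all other coefficients fixed, let
$$
\mathcal B_R=\{\boldsymbol b:\ |\boldsymbol a_{\boldsymbol\alpha}^{\rm T}\boldsymbol\beta_j|\le R\text{ for all }\boldsymbol\alpha\text{ and all }j\in\mathcal I\}.
$$

The following $2K+2$ sets of items are called *blocks*:
$$
S_1=\{1,\dots,K\},\qquad S_2=\{K+1,\dots,2K\},
$$
$$
S_1^k=(S_1\setminus\{k\})\cup\{j_k\},\qquad S_2^k=(S_2\setminus\{K+k\})\cup\{j_k\}.
$$
Each block matches its $K$ items to the $K$ attributes through key effects.

Put $x_{j,\boldsymbol\alpha}=1-\theta_{j,\boldsymbol\alpha}$ and $\boldsymbol x_{\boldsymbol\alpha}=(x_{j,\boldsymbol\alpha})_{j\in\mathcal I}$, and write $\boldsymbol x^U=\prod_{j\in U}x_j$. For a block $S$, let $M_S$ be the $n\times n$ matrix with entries $\boldsymbol x_{\boldsymbol\alpha}^U$, with rows $\boldsymbol\alpha$ and columns $U\subseteq S$. It is the class-response matrix of the block in cumulative form, and $\|M_S\|\le n$.

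Matrix norms are operator norms unless stated otherwise. The letter $C$ denotes absolute constants that may change from line to line.

## 3. Stable Identifiability

### 3.1. Stability Issue

The proof of Chen et al. (2020) shows that the determinants for $S_1$ and $S_2$ are nonzero analytic functions, and then applies Kruskal's theorem. These matrices can be almost singular for every value of the key effects in a box.

*Example 1.* List the profiles as $\boldsymbol\alpha^1,\dots,\boldsymbol\alpha^n$ so that $\boldsymbol\alpha^i$ and $\boldsymbol\alpha^{i+1}$ differ only in attribute $k_i$. Give item $k\le K$ the linear predictor $v_k\alpha_k+g_k(\boldsymbol\alpha)$, where $v_k\in[1,1.1]$. Let $g_k$ vanish except for
$$
g_{k_i}(\boldsymbol\alpha^i)=0.9(1-2\alpha^i_{k_i}),\qquad i<n.
$$
Varying $v_k$ changes only the key effect $\beta_{k,k}$.

Let $M_0$ be the matrix $M_{S_1}$ obtained with all $g_k=0$. Row $i<n$ of $M_{S_1}$ equals $1-\lambda_i$ times row $i$ of $M_0$ plus $\lambda_i$ times row $i+1$. For both links $\lambda_i\ge3/4$, because
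$$
\frac{\Psi(0.9)-\Psi(0)}{\Psi(1.1)-\Psi(0)}>\frac34,\qquad \frac{\Psi(0.2)-\Psi(0)}{\Psi(1)-\Psi(0)}<\frac14 .
$$
Thus $M_{S_1}=GM_0$, where $G$ is bidiagonal with last row $(0,\dots,0,1)$. The vector with $w_1=1$ and $w_{i+1}=-(1-\lambda_i)w_i/\lambda_i$ satisfies $\|G\boldsymbol w\|\le3^{1-n}$. Hence, throughout the box,
$$
\sigma_{\min}(M_{S_1})\le 2^K\,3^{1-2^K}.
$$
The same construction can be used simultaneously for $S_2$.

### 3.2. Prior Work

Bhaskara, Charikar and Vijayaraghavan (2014) proved a robust version of Kruskal's theorem. When $J=2K+1$, applying it to the usual tripartition requires lower bounds on the least singular values of both blocks. In Example 1 it can therefore give only a doubly exponential bound.

Gordon et al. (2024) identified mixtures of $n$ product distributions with sample size $\zeta^{-O(n)}$, given $2n-1$ items that each separate all classes by $\zeta$. They also proved lower bounds exponential in $n$. In our setting this requires exponentially many items and doubly exponentially many subjects.

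Smoothed analysis gives polynomial bounds when each component is perturbed independently (Bhaskara, Charikar, Moitra and Vijayaraghavan 2014). It also covers certain matrices with dependent polynomial entries of fixed degree (Bhaskara et al. 2024). These results do not apply to $2^K$ classes that share $3K$ generic coefficients through a transcendental link.

Recent identifiability results for binary attributes (Lee and Gu 2026; Zhang et al. 2026) address uniqueness and, in the latter paper, asymptotics with $K$ fixed. To our knowledge, no bound better than doubly exponential was known under (G1) and (G2) alone.

### 3.3. Main Result

**Theorem 1.** *Let $\Psi$ be the probit or logit link, and let $\boldsymbol\Delta$ satisfy (G1) and (G2). Let $R\ge1$ and $0<\delta\le1/2$. Fix arbitrary values of all coefficients other than the key effects. There is a set $\mathcal E\subseteq\mathcal B_R$ of Lebesgue measure at most $\delta$ with the following property. For every $\boldsymbol b\in\mathcal B_R\setminus\mathcal E$, every $\boldsymbol\pi$ with $\pi_{\min}>0$, and every competitor $\tilde\vartheta$,*
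$$
\operatorname{dist}(\vartheta,\tilde\vartheta)\le\Lambda\,\|\mathbb P_\vartheta-\mathbb P_{\tilde\vartheta}\|_*,\qquad
\Lambda=\pi_{\min}^{-CK}\exp\{CK^{18}R^2\log(2R/\delta)\}.\tag{1}
$$

*Remark 1.* The bound is global, since the competitor need not be close to $\vartheta$, sparse or monotone. The set $\mathcal E$ does not depend on $\boldsymbol\pi$, so attributes may be independent or strongly dependent. Letting $\delta\to0$ and $R\to\infty$ recovers generic identifiability of the classes for these links.

*Remark 2.* Suppose the key effects are drawn uniformly from a cube of side $h$ inside $\mathcal B_R$. Then $\mathcal E$ has probability at most $\delta h^{-3K}$. Since $\log\Lambda$ is linear in $\log(1/\delta)$, even a perturbation of size $h=2^{-K}$ suffices for a quasi-polynomial bound.

*Remark 3.* As in any argument based on Kruskal's theorem, classes are matched by an arbitrary bijection. This cannot be improved under (G1) and (G2) alone. If $\boldsymbol\Delta$ consists of ones, every relabeling of the classes is again an SLCM with the same $\boldsymbol\Delta$.

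### 3.4. Proof of Theorem 1

Write $M[A]$ for the submatrix of $M$ with row set $A$.

**Definition 1.** An $n\times n$ matrix $M$ is *$(\eta,\gamma)$-regular* if, for every nonempty row set $A$, at most $\eta|A|$ of the $|A|$ singular values of $M[A]$ are below $\gamma$.

For such a matrix, a truncated singular value decomposition gives $M[A]^\dagger$ with
$$
\|M[A]^\dagger\|\le1/\gamma,\qquad M[A]\,M[A]^\dagger=I-\Pi,\tag{2}
$$
where $\Pi$ is an orthogonal projection of rank at most $\eta|A|$.

**Definition 2.** A matrix is *$(r,\tau)$-small* if it is the sum of a matrix of rank at most $r$ and a matrix of norm at most $\tau$. Equivalently, at most $r$ of its singular values exceed $\tau$.

The proof uses three lemmas. Only the first involves the link function or the exceptional set.

**Lemma 1.** *In the setting of Theorem 1, let $0<\eta\le1/12$. For all $\boldsymbol b\in\mathcal B_R$ outside a set of measure at most $\delta$, all $2K+2$ matrices $M_S$ are $(\eta,\gamma)$-regular, where*
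$$
\log(1/\gamma)=C\eta^{-3}K^4R^2\log(2R/\delta).
$$

**Lemma 2.** *Let $M$ and $M'$ be $(\eta,\gamma)$-regular with norms at most $n$, where $\eta\le1/12$ and $\gamma\le1$. Put $\Gamma=(2n^2/\gamma^2)^{\lceil K/\eta\rceil}$. If $M^{\rm T}\operatorname{diag}(\boldsymbol w)M'$ is $(m,\tau)$-small, then at most $(1+4\eta)m$ entries of $\boldsymbol w$ exceed $\Gamma\tau$ in absolute value.*

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_m,\boldsymbol y_1,\dots,\boldsymbol y_m\in[0,1]^d$, and let $T$ be an $m\times m$ matrix. Define*
$$
\mathcal D(p)=T\operatorname{diag}(p(\boldsymbol x_i))-\operatorname{diag}(p(\boldsymbol y_l))\,T.
$$
*Suppose $\mathcal D(x_j)$ is $(r,\tau)$-small for each coordinate function $x_j$. Then $\mathcal D(p)$ is $(54d^3r,\ 2^{12d^2}|p|_1\tau)$-small for every $p$ of degree at most two in each variable.*

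The point of Lemma 3 is that the rank grows only by a polynomial factor, although $p$ may have $3^d$ terms.

*Proof of Theorem 1.* Take $\eta=1/(C_1K^3)$, where the absolute constant $C_1\ge12$ is chosen in Step 4. No constant in Steps 1–4 depends on $C_1$. Let $\mathcal E$ be the exceptional set of Lemma 1, and fix $\boldsymbol b\in\mathcal B_R\setminus\mathcal E$. Put
$$
\Lambda_0=\Gamma/\pi_{\min},\qquad \varepsilon_*=\|\mathbb P_\vartheta-\mathbb P_{\tilde\vartheta}\|_*.
$$
Each of $n$, $d+1$, $1/\gamma$ and $2^{12d^2}$ is at most $\Lambda_0^C$.

Let the competitor have proportions $\tilde\pi_l$, and set $y_{j,l}=1-\tilde\theta_{j,l}$ and $\boldsymbol y_l=(y_{j,l})_{j\in\mathcal I}$. Define the set of *far* classes at scale $s$ by
$$
F(s)=\{l:\ \|\boldsymbol y_l-\boldsymbol x_{\boldsymbol\alpha}\|_\infty>s\text{ for every }\boldsymbol\alpha\}.
$$
We will show that, for some $\Lambda_1=\Lambda_0^C$,
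$$
|F(\Lambda_1s)|\le|F(s)|/2\qquad\text{for all }s\ge\varepsilon_*.\tag{3}
$$
This is trivial if $F(s)$ is empty or $\Lambda_1s\ge1$. So let $m=|F(s)|\ge1$. By taking the exponent in $\Lambda_1$ large, we may assume $\Lambda_0^Cs\le1/2$ for each of the finitely many constants $C$ below.

**Step 1: Polynomials that locate the true classes.** Lemma 2 with $m=0$ gives
$$
\|\boldsymbol w\|_\infty\le\Gamma\,\|M_{S_1}^{\rm T}\operatorname{diag}(\boldsymbol w)M_{S_2}\|\qquad\text{for all }\boldsymbol w.\tag{4}
$$
Hence $w_{\boldsymbol\alpha}$ is the Frobenius inner product of this matrix with a fixed matrix of Frobenius norm at most $\Gamma$. The entries of that fixed matrix are the coefficients of a multilinear polynomial $\ell_{\boldsymbol\alpha}$ with
$$
\ell_{\boldsymbol\alpha}(\boldsymbol x_{\boldsymbol\alpha'})=\mathbf 1(\boldsymbol\alpha=\boldsymbol\alpha'),\qquad|\ell_{\boldsymbol\alpha}|_1\le n\Gamma.
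$$
Let $\mathcal P$ consist of $1-\sum_{\boldsymbol\alpha}\ell_{\boldsymbol\alpha}$ and all the polynomials $(x_j-x_{j,\boldsymbol\alpha})\ell_{\boldsymbol\alpha}$ with $j\in\mathcal I$. They vanish at every true point, have degree at most two in each variable, and satisfy $\sum_{p\in\mathcal P}|p|_1\le\Lambda_0^C$.

Suppose $|p(\boldsymbol y)|\le s'\le1/2$ for all $p\in\mathcal P$. Then $|\ell_{\boldsymbol\alpha}(\boldsymbol y)|\ge1/(2n)$ for some $\boldsymbol\alpha$, and therefore
$$
\|\boldsymbol y-\boldsymbol x_{\boldsymbol\alpha}\|_\infty\le2ns'.\tag{5}
$$

**Step 2: Removing the near classes.** Assign each $l\notin F(s)$ to one true class within distance $s$. Let $w_{\boldsymbol\alpha}$ be $\pi_{\boldsymbol\alpha}$ minus the total proportion assigned to $\boldsymbol\alpha$. For all $U\subseteq\mathcal I$,
$$
\Big|\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}\boldsymbol x_{\boldsymbol\alpha}^U-\sum_{l\in F(s)}\tilde\pi_l\,\boldsymbol y_l^U\Big|\le\varepsilon_*+ds\le(d+1)s.\tag{6}
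$$
Thus $M_{S_1}^{\rm T}\operatorname{diag}(\boldsymbol w)M_{S_2}$ is $(m,\tau_0)$-small, where $\tau_0=n(d+1)s$. By Lemma 2, at most $(1+4\eta)m$ entries of $\boldsymbol w$ exceed $\Gamma\tau_0$ in absolute value.

Only $n-m$ classes were assigned, so there is a set $A$ of $m$ true classes that received none. On $A$ we have $w_{\boldsymbol\alpha}=\pi_{\boldsymbol\alpha}>\Gamma\tau_0$. Outside $A$, at most $4\eta m$ entries therefore exceed $\Gamma\tau_0$ in absolute value.

Write $X\approx X'$ when $X-X'$ is $(C\eta m,\Lambda_0^Cs)$-small. At the cost of changing $C$, this relation survives a bounded number of additions and of multiplications by matrices of norm at most $\Lambda_0^C$. Each chain of relations below has bounded length.

Let $W$ and $X_j$ be the diagonal matrices of $\pi_{\boldsymbol\alpha}$ and $x_{j,\boldsymbol\alpha}$ on $A$. Let $\tilde W$ and $\tilde X_j$ be those of $\tilde\pi_l$ and $y_{j,l}$ on $F(s)$. Let $\tilde M_S$ have entries $\boldsymbol y_l^U$ for $l\in F(s)$ and $U\subseteq S$. For disjoint blocks $S,S'$, inequality (6) and the bound on $\boldsymbol w$ outside $A$ give
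$$
\tilde M_S^{\rm T}\tilde W\tilde G\tilde M_{S'}\approx M_S[A]^{\rm T}WG\,M_{S'}[A].\tag{7}
$$
Here $(G,\tilde G)$ is either $(I,I)$ or $(X_j,\tilde X_j)$ with $j\in\mathcal I\setminus(S\cup S')$.

**Step 3: One matrix relates all key items.** Define the $m\times m$ matrices
$$
T_S=\tilde M_S\,M_S[A]^\dagger,\qquad L_S=W^{-1}(M_S[A]^\dagger)^{\rm T}\tilde M_S^{\rm T}\tilde W.
$$
Their norms are at most $\Lambda_0^C$. Multiply (7) by $W^{-1}(M_S[A]^\dagger)^{\rm T}$ on the left and by $M_{S'}[A]^\dagger$ on the right. By (2),
$$
L_ST_{S'}\approx I,\qquad L_S\tilde X_jT_{S'}\approx X_j.\tag{8}
$$

We claim that also $T_{S'}L_S\approx I$. Abbreviate the two matrices by $T$ and $L$. On a subspace of codimension at most $C\eta m$, (8) gives $\|LTv\|\ge\|v\|/2$, and hence $\|Tv\|\ge\Lambda_0^{-C}\|v\|$. Since $T$ is square, there is $T^\dagger$ with $\|T^\dagger\|\le\Lambda_0^C$ and $TT^\dagger=I-\Pi$, where $\operatorname{rank}\Pi\le C\eta m$. The claim follows from
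$$
TL-I=T(LT-I)T^\dagger+(TL-I)\Pi .
$$

Multiplying the second relation in (8) by $T_{S'}$ now gives
$$
\tilde X_jT_{S'}\approx T_{S'}X_j\qquad(j\in\mathcal I\setminus(S\cup S')).
$$
We apply this in three cases:

- for $j=j_k$, with $(S,S')=(S_2,S_1)$;
- for $j=K+k$, with $(S,S')=(S_2^k,S_1)$;
- for $j=k$, with $(S,S')=(S_2,S_1^k)$.

In the last case, $T_{S_1^k}\approx T_{S_1}L_{S_2}T_{S_1^k}\approx T_{S_1}$. Consequently,
$$
T_{S_1}X_j-\tilde X_jT_{S_1}\approx0\qquad\text{for every }j\in\mathcal I.\tag{9}
$$

**Step 4: Half of the far classes are near.** Let $p$ be a sum of all members of $\mathcal P$ with arbitrary signs. Apply Lemma 3 with $T=T_{S_1}$, using (9). Since $p$ vanishes at the true points,
$$
\mathcal D(p)=-\operatorname{diag}(p(\boldsymbol y_l))\,T_{S_1}.
$$
Multiply on the right by $L_{S_2}$ and use $T_{S_1}L_{S_2}\approx I$. We find that $\operatorname{diag}(p(\boldsymbol y_l))_{l\in F(s)}$ is $(C_2d^3\eta m,\ s')$-small, where $s'=\Lambda_0^{C_2}s$ and $C_2$ is absolute.

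Choose $C_1\ge108C_2$, so that $C_2d^3\eta\le1/4$. For every choice of signs, at most $m/4$ classes $l\in F(s)$ then have $|p(\boldsymbol y_l)|>s'$.

Now choose the signs independently and uniformly. If some member of $\mathcal P$ exceeds $s'$ in absolute value at $\boldsymbol y_l$, then $|p(\boldsymbol y_l)|>s'$ with probability at least $1/2$, as one sees by conditioning on the other signs. Hence there are at most $m/2$ such classes. By (5), all other classes in $F(s)$ lie within $2ns'$ of a true class. This proves (3).

**Step 5: Conclusion.** Applying (3) $K+1$ times shows that $F(s)$ is empty for $s=\Lambda_1^{K+1}\varepsilon_*$. Make the assignment of Step 2 at this scale. By (4) and (6),
$$
\|\boldsymbol w\|_\infty\le s'':=\Gamma n(d+1)s.
$$
If $s''\ge\pi_{\min}$, then $\operatorname{dist}(\vartheta,\tilde\vartheta)\le1\le s''/\pi_{\min}$.

Otherwise every true class receives a competitor class, so the assignment is a bijection. Label the competitor accordingly. The proportions then differ by at most $s''$, and the response probabilities on $\mathcal I$ differ by at most $s$.

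For $j\notin\mathcal I$, put $w'_{\boldsymbol\alpha}=\pi_{\boldsymbol\alpha}x_{j,\boldsymbol\alpha}-\tilde\pi_{\boldsymbol\alpha}y_{j,\boldsymbol\alpha}$. The probabilities indexed by $U\cup\{j\}$ give $|\sum_{\boldsymbol\alpha}w'_{\boldsymbol\alpha}\boldsymbol x_{\boldsymbol\alpha}^U|\le(d+1)s$ for all $U\subseteq\mathcal I$. By (4), $\|\boldsymbol w'\|_\infty\le s''$, and so $|x_{j,\boldsymbol\alpha}-y_{j,\boldsymbol\alpha}|\le2s''/\pi_{\min}$.

In all cases $\operatorname{dist}(\vartheta,\tilde\vartheta)\le\Lambda_0^{CK}\varepsilon_*$. Finally, Lemma 1 gives $\log(1/\gamma)\le CK^{13}R^2\log(2R/\delta)$, so $\log\Gamma\le CK^{17}R^2\log(2R/\delta)$. This proves (1). $\square$

## 4. Estimation

### 4.1. Unknown Number of Attributes

Let $\hat{\mathbb P}$ be the empirical distribution of $N$ independent subjects, and put
$$
t_N=\sqrt{\{J+1+\log(1/\delta)\}/(2N)}.
$$
Let $\hat K$ be the least $k$ for which some latent class model with $2^k$ classes is within $t_N$ of $\hat{\mathbb P}$ in $\|\cdot\|_*$. Let $\hat\vartheta$ be any such model. This estimator uses no knowledge of $K$, $\boldsymbol\Delta$, the key items or the link.

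**Theorem 2.** *In the setting of Theorem 1, let $\boldsymbol b\in\mathcal B_R\setminus\mathcal E$ and $0<\varepsilon<\pi_{\min}$. If*
$$
N\ge2\Lambda^2\{J+1+\log(1/\delta)\}/\varepsilon^2,
$$
*then with probability at least $1-\delta$ we have $\hat K=K$ and $\operatorname{dist}(\vartheta,\hat\vartheta)\le\varepsilon$.*

*Proof.* Hoeffding's inequality and a union bound over $U$ give
$$
\|\hat{\mathbb P}-\mathbb P_\vartheta\|_*\le t_N\quad\text{with probability at least }1-\delta.\tag{10}
$$
On this event $\hat K\le K$, so $\hat\vartheta$ is a competitor. Theorem 1 gives $\operatorname{dist}(\vartheta,\hat\vartheta)\le2\Lambda t_N\le\varepsilon$. If $\hat K<K$, the padded competitor has a class of proportion zero, and the distance is at least $\pi_{\min}$. This is a contradiction. $\square$

*Remark 4.* Suppose the nonzero differences $|\theta_{j,\boldsymbol\alpha}-\theta_{j,\boldsymbol\alpha'}|$ are at least $g>4\varepsilon$. Thresholding the estimated differences at $g/2$ then recovers, for every item, the ties and the order among classes. These are the inputs used by Zhang et al. (2026) to assign attribute profiles to classes under the subset condition of Kivva et al. (2021).

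### 4.2. Bayesian Formulation

Fix $K$, and consider the following version of the prior of Chen et al. (2020). The matrix $\boldsymbol\Delta$ has any distribution on matrices that satisfy (G1) and (G2) and have at most $s_0$ ones per row. Given $\boldsymbol\Delta$, the active coefficients are independent $\mathcal N(0,\sigma^2)$, possibly conditioned on the monotonicity constraints of that paper. Independently, $\boldsymbol\pi\sim\text{Dirichlet}(1,\dots,1)$.

**Corollary 1.** *Let the link be probit or logit. Draw $\vartheta$ from this prior, draw $N$ subjects from $\mathbb P_\vartheta$, and draw $\vartheta'$ from the posterior. Let $\varepsilon>0$ and $0<\delta\le1/2$. If*
$$
N\ge J\varepsilon^{-2}\exp\{C_\sigma(Ks_0\log(2/\delta))^C\},
$$
*where $C_\sigma$ depends only on $\sigma$, then $\operatorname{dist}(\vartheta,\vartheta')\le\varepsilon$ with probability at least $1-5\delta$.*

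If the interaction order is bounded, then $s_0$ is polynomial in $K$ and the bound is quasi-polynomial in $2^K$.

*Proof.* Condition on $\boldsymbol\Delta$. The monotonicity constraints act on each row separately, and they hold when its active non-intercept coefficients are positive. Conditioning on them therefore multiplies the density of each row by at most $2^{s_0}$.

Take $R^2=\max\{1,\ 2s_0\sigma^2\log(6K2^{K+s_0}/\delta)\}$. Gaussian tail bounds give $\boldsymbol b\in\mathcal B_R$ except with probability $\delta$. Also $\pi_{\min}\ge\delta/n^2$ except with probability $\delta$.

Apply Theorem 1 with $\delta\,2^{-3Ks_0}\min(1,\sigma)^{3K}$ in place of $\delta$. The exceptional set, defined by failure of regularity, is jointly measurable in all coefficients. By Fubini's theorem it has prior probability at most $\delta$.

The pairs $(\vartheta,\text{data})$ and $(\vartheta',\text{data})$ have the same law. By (10), $\|\mathbb P_\vartheta-\mathbb P_{\vartheta'}\|_*\le2t_N$ except with probability $2\delta$. Inequality (1) completes the proof. $\square$

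### 4.3. A Lower Bound

A bound polynomial in $2^K$ is not possible, even with main effects of constant size.

**Proposition 1.** *Consider any probit model without interactions, with intercepts in $[0,1]$ and all $JK$ main effects in $[1,2]$. Suppose an estimator has error $\operatorname{dist}<1/8$ with probability at least $3/4$ for every $\boldsymbol\pi$ with $\pi_{\min}\ge2^{-K-1}$. Then $N\ge2e^{(K-1)^2/2}/J$.*

*Proof.* Spread mass $1/2$ uniformly over the classes. In one model, put the remaining mass on $(1,\dots,1)$. In another, split it equally between $(1,\dots,1)$ and $(0,1,\dots,1)$. The largest proportions differ by $1/4$, so the models are at distance at least $1/4$.

Each of these two classes answers all items correctly with probability at least $1-Je^{-(K-1)^2/2}$. The laws of the two samples thus differ in total variation by at most $NJe^{-(K-1)^2/2}/4$. The assumed estimator forces this distance to be at least $1/2$. $\square$

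For $J=2K+1$ these models satisfy (G1) and (G2), with $R=2K+1$. For most coefficients in this family, the required sample size therefore lies between $\exp(cK^2)$ and $\exp(K^{O(1)})$.

## 5. Discussion

For probit and logit SLCMs, the conditions that give generic identifiability also give a finite-sample guarantee. When $R$, $\log\pi_{\min}^{-1}$ and $\log\delta^{-1}$ are polynomial in $K$, the required sample size is quasi-polynomial in the number of classes, although individual blocks can be exponentially ill-conditioned in that number.

The exponent 18 has not been optimized. Our bounds describe growth in $K$ and are far too large for planning a study. The results are also statistical: we do not give an efficient algorithm for $\hat\vartheta$, and Corollary 1 concerns the exact posterior, not the mixing of a sampler. Finding the correct exponent, and an efficient estimator under (G1) and (G2), remain open.

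## Appendix

### A. Proof of Lemma 1

We use Cartan's estimate (Levin 1964, Chapter I, Theorem 11) in the following form. There is an absolute $C_0\ge1$ with this property. If $f$ is holomorphic near the disc $|z|\le6\rho$, with $|f|\le1$ there and $f(0)\ne0$, then for $0<u\le1/2$,
$$
|f(t)|\ge|f(0)|^{C_0\log(1/u)}\tag{11}
$$
for all $t\in[-\rho,\rho]$ outside a set of measure at most $u\rho$.

A union bound over all $2^n$ row sets would lose a factor $n$ in the exponent. The next lemma avoids this loss by means of the multiplicative weights method (see Arora et al. 2012).

**Lemma 4.** *Let $M(z)$ be an $n\times n$ matrix that is holomorphic near $|z|\le6\rho$ and real for real $z$. Suppose $\|M(z)\|\le1$ on this disc and $\sigma_{\min}(M(0))\ge e^{-D}$, where $D\ge1$. Let $\eta,\lambda\in(0,1/2]$. For all $t\in[-\rho,\rho]$ outside a set of measure at most $\lambda\rho$, $M(t)$ is $(\eta,\gamma)$-regular with*
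$$
\log(1/\gamma)=CD\eta^{-2}\{\eta^{-1}K\log(2nD)+\log(1/\lambda)\}.
$$

*Proof.* Put
$$
\xi=\eta/4,\qquad L=\lceil K/\xi\rceil,\qquad q=n(3Dn^2)^L,\qquad \kappa=\exp\{-2C_0D\xi^{-1}\log(q/\lambda)\}.
$$
Then $\kappa\le e^{-2D}/2$. Let $f_A(z)=\det\big(M(z)[A]\,M(z)[A]^{\rm T}\big)$, with $f_\varnothing=1$. We have $|f_A|\le1$ on the disc and $f_A(0)\ge e^{-2D|A|}$. For real $t$ with $f_A(t)>0$, the ratio $f_{A\cup\{i\}}(t)/f_A(t)$ is the squared distance of row $i$ from the span of the rows in $A$. It is at most 1.

For $i\notin A$, put $h_{A,i}=f_{A\cup\{i\}}-\kappa f_A$. Then $|h_{A,i}|\le2$ and $h_{A,i}(0)\ge e^{-2Dn}/2$. By Jensen's formula, $h_{A,i}$ has at most $2Dn$ zeros in $[-\rho,\rho]$. Discard the finitely many $t$ at which some $h_{A,i}$ vanishes.

*The marking procedure.* For each remaining $t$, run $L$ rounds. In each round, order the rows by decreasing number of marks received so far, breaking ties by index. Then mark row $i$ if $h_{A,i}(t)<0$, where $A$ is the set of its predecessors.

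For a fixed ordering, the marked set takes at most $2Dn^2+1\le3Dn^2$ values as $t$ varies. Each ordering is determined by the earlier marked sets. Hence at most $(3Dn^2)^L$ orderings occur over all $t$ and all rounds, and they have at most $q$ nonempty initial segments in total.

Apply (11) to $f_A$ for each such segment $A$, with $u=\lambda/q$. Outside a set of measure at most $\lambda\rho$, all these segments satisfy $f_A(t)\ge\kappa^{\xi|A|}$. Fix such a $t$. In any round, $f_A(t)$ is the product of the successive squared distances in the segment $A$, and each row marked in that round contributes a factor below $\kappa$. So at most a fraction $\xi$ of every initial segment is marked.

*Every row is rarely marked.* Give a row with $c$ marks the weight $2^c$. At the start of a round, the weights are nonincreasing along the ordering. They are therefore a nonnegative combination of indicators of initial segments. It follows that the rows marked in that round carry at most a fraction $\xi$ of the total weight. After $L$ rounds the total weight is at most $n(1+\xi)^L$. Thus each row has at most $K+L\log_2(1+\xi)\le3\xi L$ marks.

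*Arbitrary row sets.* Let $A$ be any nonempty row set. By averaging, in some round at most $3\xi|A|$ of its rows are marked. Let $A'$ consist of the others. Each row of $A'$ has squared distance at least $\kappa$ from the span of its predecessors in that round, and hence from the span of its predecessors in $A'$. Therefore $f_{A'}(t)\ge\kappa^{|A|}$.

The singular values of $M(t)[A']$ are at most 1, so at most $\xi|A|$ of them are below $\gamma=\kappa^{1/(2\xi)}$. Adding rows does not decrease the ordered singular values. Hence $M(t)[A]$ has at least $(1-4\xi)|A|$ singular values of size at least $\gamma$. Finally, $\log q\le C\eta^{-1}K\log(2nD)$. $\square$

*Proof of Lemma 1.* Fix a block $S$ and a point $\boldsymbol b\in\mathcal B_R$. Add $t$ to each of the $K$ key effects that define the matching of $S$. This adds $t\alpha_k$ to the predictor of the item matched with attribute $k$. The resulting line meets $\mathcal B_R$ only for $|t|\le2R$.

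*A well-conditioned point on the line.* Let $c=1-\Psi(R)$, so that $c\ge e^{-3R^2}$, and let $t_0=2R+4\log(4K)$. Both links have hazard rate at least $1/2$ on $[0,\infty)$. At $t=t_0$, the item matched with $k$ therefore has
$$
x_{j,\boldsymbol\alpha}\le c/(16K^2)\ \text{ if }\alpha_k=1,\qquad x_{j,\boldsymbol\alpha}\ge c\ \text{ if }\alpha_k=0.
$$
Index the columns of $M_S$ by profiles $\boldsymbol\alpha'$, letting $U$ consist of the items matched with the zeros of $\boldsymbol\alpha'$. The diagonal entries are then at least $c^K$.

Divide each row by its diagonal entry, and multiply entry $(\boldsymbol\alpha,\boldsymbol\alpha')$ by $(4K/c)^{|\boldsymbol\alpha|-|\boldsymbol\alpha'|}$. The diagonal becomes 1, and an entry at Hamming distance $h$ from the diagonal becomes at most $(4K)^{-h}$. The off-diagonal row and column sums are at most $(1+1/(4K))^K-1<1/2$. Undoing the scalings gives, at $t_0$,
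$$
\sigma_{\min}(M_S)\ge\tfrac12c^K(c/4K)^K\ge e^{-CK^2R^2}.
$$

*Applying Lemma 4.* Put $z=t-t_0$ and $\rho=t_0+2R$, so that $\rho^2\le CKR^2$. For the probit link, $\Psi$ is entire and $|1-\Psi(\zeta)|\le1+|\zeta|e^{|\zeta|^2/2}$. Hence $\|M_S\|\le e^{CK^2R^2}$ for $|z|\le6\rho$.

For the logit link, first multiply each row by $\prod_{j\in S}(1+e^{\zeta_j})$, where the $\zeta_j$ are its predictors. The entries become entire and obey the same bound. For real $z$ in the disc, these row factors lie between 1 and $e^{CK^2R^2}$. They therefore change the singular values of every submatrix by at most a factor $e^{CK^2R^2}$.

After division by the norm bound, Lemma 4 applies with $D=CK^2R^2$. So on each line in this direction, regularity fails on a subset of $\mathcal B_R$ of $t$-measure at most $\lambda\rho$.

*Integrating over lines.* The failure set is measurable, since regularity is a closed condition. Also $\mathcal B_R\subseteq[-2R,2R]^{3K}$. A shear of determinant one indexes the lines that meet $\mathcal B_R$ by a subset of $[-4R,4R]^{3K-1}$. The failure set thus has measure at most $\lambda\rho(8R)^{3K}$.

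Take $\lambda=\delta/\{(2K+2)\rho(8R)^{3K}\}$ and sum over the blocks. Both $\log(1/\lambda)$ and $\log(2nD)$ are at most $CK\log(2R/\delta)$, which gives the stated value of $\gamma$. $\square$

### B. Proof of Lemma 2

The argument searches for a gap between scales, in the spirit of the hierarchical nets of Bhaskara et al. (2024).

Put $H=2n^2/\gamma^2$, $L=\lceil K/\eta\rceil$ and $A_i=\{\boldsymbol\alpha:|w_{\boldsymbol\alpha}|>H^i\tau\}$. We must bound $|A_L|$, and may assume $A_L\neq\varnothing$. Since $(1-\eta)^Ln<1$, some $i<L$ satisfies $|A_{i+1}|\ge(1-\eta)|A_i|$. Let $A=A_i$, and let $W$ be the diagonal matrix of $\boldsymbol w$ on $A$.

The classes outside $A$ contribute a matrix of norm at most $n^2H^i\tau$. Thus $M[A]^{\rm T}WM'[A]$ is $(m,2n^2H^i\tau)$-small. Multiplying by the two matrices from (2) shows that $(I-\Pi)W(I-\Pi')$ is $(m,H^{i+1}\tau)$-small. Hence $W$ is $(m+2\eta|A|,\ H^{i+1}\tau)$-small.

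But $W$ has $|A_{i+1}|$ singular values above $H^{i+1}\tau$. It follows that $(1-3\eta)|A|\le m$, and so
$$
|A_L|\le|A|\le m/(1-3\eta)\le(1+4\eta)m.\qquad\square
$$

### C. Proof of Lemma 3

The rank of $\mathcal D(x_j)$ is a displacement rank in the sense of Kailath et al. (1979). The lemma is a matrix analogue of Razborov's (1992) bound on submodular complexity measures and of Potechin's (2017) theorem that Boolean functions are cheap to compute in many copies. The averaging over roots of unity is borrowed from Cook and Mertz (2024).

For a matrix-valued polynomial $G$, let $\mathcal D(G)$ be the block matrix with blocks $T_{li}\{G(\boldsymbol x_i)-G(\boldsymbol y_l)\}$. It vanishes for constant $G$, and it obeys the product rule
$$
\mathcal D(GG')=\mathcal D(G)\operatorname{diag}(G'(\boldsymbol x_i))+\operatorname{diag}(G(\boldsymbol y_l))\,\mathcal D(G').\tag{12}
$$

Let $V$ and $V'$ be the spaces of complex polynomials in $z_1,\dots,z_d$ whose degree in each variable is at most $2d-1$ and $2d+1$, respectively. Declare the monomials orthonormal. Then
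$$
\dim V'/\dim V=(1+1/d)^d<3.
$$

*Translations.* On either space, translation of $z_j$ by $t$ is the operator
$$
E_j(t)=\sum_{h=0}^{2d+1}t^hB_h,\qquad B_h=\partial_{z_j}^h/h!,\qquad\|B_h\|\le\binom{2d+1}{h}.
$$
So $\|E_j(t)\|\le2^{2d+1}$ for $|t|\le1$. Moreover,
$$
E_j(x)-E_j(y)=(x-y)\sum_{a=0}^{2d}y^a\sum_{h>a}x^{h-1-a}B_h .
$$
Thus $\mathcal D(E_j(x_j))$ is a sum of $2d+1$ terms. Each is $\mathcal D(x_j)\otimes I$ multiplied on the two sides by block-diagonal matrices of norms at most 1 and $2^{2d+1}$. The same holds for $E_j(-x_j)$. Both matrices $\mathcal D(E_j(\pm x_j))$ are therefore
$$
\big((2d+1)\,r\dim V',\ (2d+1)2^{2d+1}\tau\big)\text{-small}.
$$

*Conjugating a constant operator.* Let $P:V\to V'$ be multiplication by $p(\boldsymbol z)$. It does not depend on $\boldsymbol x$, and $\|P\|\le|p|_1$. Define
$$
G(\boldsymbol x)=E_1(x_1)\cdots E_d(x_d)\;P\;E_1(-x_1)\cdots E_d(-x_d).
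$$
This operator is multiplication by $p(\boldsymbol x+\boldsymbol z)$. By (12), $\mathcal D(G)$ is $(2d(2d+1)\,r\dim V',\ \tau')$-small, where
$$
\tau'=2d(2d+1)\,2^{2d(2d+1)}|p|_1\tau\le2^{12d^2}|p|_1\tau .
$$

*Averaging.* Let $\omega$ be a primitive root of unity of order $2d+1$, and let $Z$ be the unitary map $f(\boldsymbol z)\mapsto f(\omega\boldsymbol z)$. Then $Z^aG(\boldsymbol x)Z^{-a}$ is multiplication by $p(\boldsymbol x+\omega^a\boldsymbol z)$. Since $p$ has total degree at most $2d$,
$$
\frac1{2d+1}\sum_{a=0}^{2d}Z^aG(\boldsymbol x)Z^{-a}=p(\boldsymbol x)\,\iota,
$$
where $\iota:V\to V'$ is the isometric inclusion. Hence $\mathcal D(p)\otimes\iota$ is $(2d(2d+1)^2r\dim V',\ \tau')$-small.

The singular values of $\mathcal D(p)\otimes\iota$ are those of $\mathcal D(p)$, each repeated $\dim V$ times. So at most $6d(2d+1)^2r\le54d^3r$ singular values of $\mathcal D(p)$ exceed $\tau'$. $\square$

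## References

Allman, E. S., Matias, C., & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, *37*, 3099–3132.

Arora, S., Hazan, E., & Kale, S. (2012). The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, *8*, 121–164.

Bhaskara, A., Charikar, M., Moitra, A., & Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. In *Proceedings of STOC*.

Bhaskara, A., Charikar, M., & Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. In *Proceedings of COLT*.

Bhaskara, A., Evert, E., Guo, A., Sinha, T., Srinivas, V., & Vijayaraghavan, A. (2024). New tools for smoothed analysis: Least singular value bounds for random matrices with dependent entries. arXiv:2405.01517 (corrected version).

Chen, Y., Culpepper, S., & Liang, F. (2020). A sparse latent class model for cognitive diagnosis. *Psychometrika*, *85*, 121–153.

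Cook, J., & Mertz, I. (2024). Tree evaluation is in space $O(\log n\cdot\log\log n)$. In *Proceedings of STOC*.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., & Schulman, L. J. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. In *Proceedings of COLT* (pp. 2071–2091).

Gu, Y., & Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, *31*, 449–472.

Kailath, T., Kung, S.-Y., & Morf, M. (1979). Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, *68*, 395–407.

Kivva, B., Rajendran, G., Ravikumar, P., & Aragam, B. (2021). Learning latent causal graphs via mixture oracles. In *Advances in Neural Information Processing Systems 34*.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and Its Applications*, *18*, 95–138.

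Lee, S., & Gu, Y. (2026). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Levin, B. Ja. (1964). *Distribution of zeros of entire functions*. Providence, RI: American Mathematical Society.

Potechin, A. (2017). A note on amortized branching program complexity. In *Proceedings of the Computational Complexity Conference*.

Razborov, A. A. (1992). On submodular complexity measures. In M. S. Paterson (Ed.), *Boolean function complexity* (pp. 76–83). Cambridge: Cambridge University Press.

Zhang, W., Wang, Y., & Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.
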